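\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Pandora's Workup: Proper Scoring Rules for\\ Noisy, Adaptive, and Hierarchical Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagnostic tests can be wrong, can be repeated, and can bear on several hypotheses at once.
Flores, Deshpande, Brea, and Wilson showed that with one definitive test per class, expected search cost is a pairwise-additive proper scoring rule, and is strictly proper if all cost ratios have full support.
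We extend their decomposition to the optimal adaptive search of a hierarchy of noisy, multistage tests.
For class-specific tests their pairwise loss survives exactly, with each cost replaced by a random effective cost, and strict propriety is equivalent to a graph connectivity condition.
As a result, $\lceil K/2\rceil$ full-support pairs can replace all $\binom K2$, and noise alone can make the score strictly proper when costs are known.
Their score, Pandora's Regret, bounds the excess cost of every class-specific search with bounded expected workup costs, and we find the best constant.
Finally, we determine when the pairwise form survives a choice among alternative tests. When it does not, interactions of unbounded order appear.
\end{abstract}

\section{Introduction}
A patient with a persistent fever is seldom diagnosed by one decisive test per disease.
A blood count shifts the odds of many infections together.
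A culture can come back negative and still be worth repeating.
An unpromising workup may be set aside, then resumed after its rivals disappoint.
A classifier that advises on this patient affects each of these decisions.

\citet{flores26} propose scoring a forecast $p$ over $K$ classes by the cost of the search it induces.
They give class $k$ a single definitive test with random cost $c_k$.
Their main result (Theorem~3.1) states that, up to ties, the expected cost when class $i$ is true is
\begin{equation}\label{eq:source}
\E[c_i]+\sum_{j\ne i}L^{i\to j}(p_i/p_j),\qquad L^{i\to j}(r)=\E\big[c_j\ind(c_j<c_i/r)\big].
\end{equation}
It also states that this score is proper, and strictly proper if every $c_i/c_j$ has support $(0,\infty)$.
They leave hierarchical tests, partially informative actions, and adaptive processes open, and caution that richer models may lose the pairwise form.
In such models a policy is no longer an ordering of the classes, so their argument does not apply.
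We make four contributions.

\textbf{(1) We extend the decomposition to noisy, adaptive, hierarchical search.}
The score has one term for each pair of competing branches.
With class-specific tests it has the form \eqref{eq:source}, however complicated the workups are (Theorem~\ref{thm:main}).

\textbf{(2) We replace the full-support hypothesis by a necessary and sufficient condition.}
The condition covers all class-specific searches, and it is strictly weaker even for definitive tests when $K\ge3$ (Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:half}).

\textbf{(3) We prove a sharp regret bound.}
Excess Pandora's Regret controls excess search cost uniformly over class-specific workups of bounded expected cost (Theorem~\ref{thm:transfer}).

\textbf{(4) We locate the limits of pairwise structure.}
Under a choice of tests, it persists against all competitors exactly when one protocol dominates the others (Theorem~\ref{thm:menu}).

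\subsection{Related Work}

\paragraph{Sequential search and index policies.}
Blackwell solved search with missed detections \citep{matula64}, and Kelly, in the discussion of \citet{gittins79}, recognized the solution as a bandit index.
\citet{kadane77} treat order constraints and \citet{kress08} treat false positives.
Index theorems are known for holding costs and branching processes \citep{varaiya85,weiss88} and for prize search on trees \citep{keller03,zhang26}.
Our policy belongs to this tradition, and we do not claim the index principle as new.
We prove the version we need, in which the policy is optimal for each pair of branches separately and likelihood ratios may be infinite.

\paragraph{Surrogate costs and superprocesses.}
Our effective cost adapts the prevailing charge of \citet{weber92}; see also \citet{dumitriu03}, \citet{kleinberg16}, and \citet{chawla24}.
Our lower bound adapts the integral of \citet{whittle80} and \citet{brown13}.
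Sums of pairwise delays under an index policy appear in scheduling with independent jobs \citep{megow14}.
Dominance in Section~\ref{sec:limits} is the analogue of Whittle's condition, whose role in index optimality was examined by \citet{glazebrook82}.
We show that it is forced by the algebraic form of the cost, with no assumption on the form of the policy.

\paragraph{Proper scoring rules and pairwise losses.}
\citet{schervish89} represents binary proper scores as mixtures of threshold decisions.
\citet{dawid12} build proper scores from the cliques of a fixed graph, and \citet{kanamori17} relate identifiability to the connectivity of such graphs.
Our graph changes with the forecast.
\citet{tan20} study pairwise multiclass losses and their regret bounds for classification.
The closest result to ours remains \eqref{eq:source}.

\section{The Adaptive Search Problem}
Let $K\ge2$, let $y\in[K]$ be the true class, and let $\Delta^\circ$ be the open probability simplex.
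We write $\Prob_i$ and $\E_i$ for probability and expectation given $y=i$, and $|x|$ for the sum of a nonnegative vector.

\subsection{Optimal Adaptive Search}

\begin{definition}[Test forest]\label{def:forest}
A \emph{test forest} is a countable set of tests.
Test $e$ has a cost $c_e$, with $\inf_e c_e>0$, a nonempty \emph{scope} $A_e\subseteq[K]$, and countably many outcomes.
Its outcome has law $P_i(\cdot\mid e)$ if $y=i\in A_e$, and \emph{null law} $Q(\cdot\mid e)$ if $y\notin A_e$.
Outcomes are independent given $y$.
\begin{enumerate}[leftmargin=*]
\item The scopes of the \emph{initial} tests partition $[K]$.
\item Outcome $o$ of test $e$ leaves alive the classes $A_{e,o}=\{i\in A_e:P_i(o\mid e)>0\}$.
It either \emph{confirms} a class and ends the search, which requires that $A_{e,o}$ be a singleton and $Q(o\mid e)=0$, or it \emph{unlocks} a group of tests whose scopes partition $A_{e,o}$. The group is empty if $A_{e,o}$ is.
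\item Each noninitial test is unlocked by exactly one outcome of one test, and has finitely many ancestors.
\end{enumerate}
\end{definition}

A test is \emph{available} if it is initial or unlocked and has not been performed.
A policy repeatedly chooses an available test using all results so far.
Follow-up tests are indexed by their history, so their costs and accuracies may depend on the outcomes of their ancestors.
A repetition is simply another follow-up test.

Distinct tests are \emph{siblings}, written $e\sim f$, if both are initial or both are unlocked by the same outcome.
The \emph{branch} $T_e$ consists of $e$ and its descendants.
We imagine all outcomes drawn in advance.
When $y=i$, following the tests whose scope contains $i$ traces out the \emph{path of $i$}, all of which must be performed.
We assume that its expected cost $m_i$ is finite, so it almost surely ends in confirmation.

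For $g\in T_e$ and $k\in A_g$, let $P^e_k(g)>0$ be the probability under $y=k$ of the outcomes leading from $e$ to $g$.
Let $Q^e(g)$ be their null probability.
We drop the superscript when $e$ is initial.

A \emph{plan} for $e$ is a finite set $U\subseteq T_e$ closed under taking ancestors in $T_e$.
Given weights $x\ge0$ on $A_e$, its null cost and detected weight are
\[
N(U)=\sum_{g\in U}Q^e(g)c_g,\qquad
D(U,x)=\sum_{k\in A_e}x_k\,\Prob_k(\text{the path of $k$ from $e$ lies in }U).
\]
Define the \emph{index} of $e$, and its \emph{stopping value} at price $\lambda\ge0$, by
\begin{equation}\label{eq:index}
\gamma_e(x)=\sup_{U\ne\emptyset}\frac{D(U,x)}{N(U)},\qquad
\phi_e(x,\lambda)=\inf_{U}\big\{\lambda N(U)+|x|-D(U,x)\big\}.
\end{equation}
Longer weight vectors are understood to be restricted to $A_e$.

The \emph{index policy} for $p\in\Delta^\circ$ updates $p$ by Bayes' rule and performs the available test of largest index at the current posterior.
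To break ties, each sibling group carries a priority order.
Two available tests lie in the branches of a unique sibling pair and inherit the order of that pair.

\subsection{Bilevel Evaluation}\label{sec:bilevel}
Following \citet{flores26}, we let the evaluator be uncertain about conditions that the searcher knows.
An \emph{environment} is a test forest with priorities, measurably parameterized over fixed countable sets of labels.
It is drawn from a law $F$ independently of $y$, and we assume $\E_F[m_i]<\infty$ for all $i$.

Let $S_F(p,i)$ be the expected cost of the index policy for $p$ when $y=i$, and put
\[
\Reg_F(p,\pi)=\sum_i\pi_i\big(S_F(p,i)-S_F(\pi,i)\big),\qquad p,\pi\in\Delta^\circ .
\]
The score is \emph{proper} if $\Reg_F\ge0$, and \emph{strictly proper} if in addition equality forces $p=\pi$.

We call $F$ \emph{class-specific} if all scopes are singletons.
Each class then has its own branch, which we call its \emph{workup}.
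The model behind \eqref{eq:source} is the case in which each workup is one definitive test and priorities are uniformly random.

\section{Scoring Rules for Adaptive Search}
We first state the general decomposition and then specialize it to repeated tests and to taxonomies.
All proofs are in the appendices.

\subsection{Adaptive Search Cost is a Decomposable, Proper Scoring Rule}

\begin{definition}[Effective cost]
For positive weights $x$ on $A_e$ and $g\in T_e$, put
\[
I_e(g;x)=\frac{\gamma_g\big((x_kP^e_k(g))_{k\in A_g}\big)}{Q^e(g)}\in(0,\infty].
\]
The \emph{effective cost} $\tilde c_{e,i}(x)$ is the largest value of $|x|/I_e(g;x)$ along the path of $i$ from $e$, drawn under $y=i$.
We write $\tilde c_e(x)$ when $i$ is itself drawn from $x/|x|$.
Both variables take values in $(0,\infty)$ and depend on $x$ only through $x/|x|$.
\end{definition}

The effective cost measures the most discouraging point that a branch passes through on its way to success.
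If $F$ is class-specific, the effective cost $\tilde c_k$ of the workup of class $k$ does not depend on the weights.
We take $\tilde c_1,\dots,\tilde c_K$ to be independent given the environment.
Let $\Sigma_{ij}$ be the support in $(0,\infty)$ of the unconditional law of $\tilde c_i/\tilde c_j$.
The \emph{tie graph} $G_F(p)$ on $[K]$ joins $i$ and $j$ when $p_i/p_j\in\Sigma_{ij}$.

\begin{theorem}[Adaptive search cost decomposition]\label{thm:main}
Let $F$ be as in Section~\ref{sec:bilevel}, let $p\in\Delta^\circ$, and write $p^e=(p_kP_k(e))_{k\in A_e}$.
In every environment, the index policy minimizes expected cost under $p$ among all policies.
Its score is finite and equals
\begin{equation}\label{eq:main}
S_F(p,i)=\E_F\Bigg[m_i+\sum_{e:\,i\in A_e}P_i(e)\sum_{f\sim e}
\E\bigg[\tilde c_f\,\ind\bigg(\frac{\tilde c_f}{|p^f|}\prec\frac{\tilde c_{e,i}}{|p^e|}\bigg)\bigg]\Bigg].
\end{equation}
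The inner expectation is over independent $\tilde c_f=\tilde c_f(p^f)$ and $\tilde c_{e,i}=\tilde c_{e,i}(p^e)$.
The symbol $\prec$ means $\le$ if $f$ has priority over $e$, and $<$ otherwise. Moreover:
\begin{enumerate}
\item[\textup{(i)}] $S_F$ is proper.
\item[\textup{(ii)}] If $F$ is class-specific, then
\[
S_F(p,i)=\E_F[m_i]+\sum_{j\ne i}L_F^{i\to j}(p_i/p_j),\qquad
L_F^{i\to j}(r)=\E\big[\tilde c_j\ind(\tilde c_j\prec\tilde c_i/r)\big].
\]
\item[\textup{(iii)}] If $F$ is class-specific, then $S_F$ is strictly proper if and only if $G_F(p)$ is connected for every $p\in\Delta^\circ$.
\end{enumerate}
\end{theorem}

The proof rests on one observation.
If the truth lies in one of two sibling scopes, tests in other branches return null outcomes, which act on this pair only as outside randomness.
Every pair therefore has its own lower bound on wasted cost, and the index policy attains all these bounds at once.

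For definitive tests, $\tilde c_k=m_k=c_k$, and (ii) is \eqref{eq:source}.
The full-support hypothesis of \citet{flores26} says that every tie graph is complete.
Connectivity asks for much less. The full-support pairs need not even form a connected graph.

\begin{corollary}[Fewest full-support pairs]\label{cor:half}
A strictly proper class-specific score has $\Sigma_{ij}=(0,\infty)$ for at least $\lceil K/2\rceil$ unordered pairs.
For every $K\ge2$, some strictly proper score with definitive tests has exactly that many.
\end{corollary}

\subsection{Repeated Tests and Taxonomies}
With definitive tests and known costs, the score takes finitely many values and cannot be strictly proper.
Missed detections change this.

\begin{corollary}[Strict propriety from noise alone]\label{cor:repeat}
Let class $k$ have a repeatable test with known cost $c_k$, sensitivity $\theta_k\in(0,1]$, and no false positives.
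\begin{enumerate}
\item[\textup{(a)}] The effective cost is $\tilde c_k=(c_k/\theta_k)(1-\theta_k)^{-Z_k}$, where $\Prob(Z_k=n)=\theta_k(1-\theta_k)^n$ for $n\ge0$. If $\theta_k=1$, this means $\tilde c_k=c_k$.
\item[\textup{(b)}] The score is strictly proper if and only if all $\theta_k<1$ and $\ln(1-\theta_i)/\ln(1-\theta_j)$ is irrational for at least one pair.
\item[\textup{(c)}] If $c_k=\theta_k=\theta$ for all $k$, then as $\theta\downarrow0$ the pairwise loss tends to $1-\ln r$ for $r\le1$ and to $1/r$ for $r>1$.
\end{enumerate}
\end{corollary}

\citet[Appendix~D.2]{flores26} handle missed detections by substituting the constant $c_k/\theta_k$, for a search that runs in complete passes.
For the unrestricted optimal search, that constant is only the smallest value of $\tilde c_k$.
The rational case in (b) is the periodic regime of \citet{matula64}, in which \citet{clarkson23} exhibit an interval of priors sharing an optimal policy.
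The limit in (c) is the $\alpha\downarrow0$ endpoint of the Beta family of \citet{flores26}, which thus corresponds to the exponential detection model of \citet{koopman57}.

Next let the classes be the leaves of a finite rooted tree, and let $A_v$ be the set of classes at or below node $v$.
In a \emph{taxonomy}, each nonroot node $v$ has a finite workup of tests with scope $A_v$, whose outcome laws depend only on whether $y\in A_v$.
A final outcome that leaves $A_v$ alive unlocks fresh copies of the children's workups, or confirms if $v$ is a leaf.
The search begins with the children of the root.

Recall that \emph{Pandora's Regret} is
\[
S_{\rm Pandora}(p,i)=\frac1{3(K-1)}\sum_{j\ne i}L_1(p_i/p_j),\qquad
L_1(r)=6\,\E[u\ind(u<u'/r)]=\begin{cases}3-2r,&r\le1,\\ r^{-2},&r>1,\end{cases}
\]
where $u,u'$ are independent and uniform on $(0,1)$ \citep{flores26}.

\begin{corollary}[Hierarchical Pandora's Regret]\label{cor:taxonomy}
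In a fixed taxonomy, multiply the costs at each node $v$ by independent $u_v\sim\mathrm{Unif}(0,1)$.
The score is strictly proper, whatever the noise in the tests.
If every workup is one definitive test with base cost $1$, then
\[
S_F(p,i)=\sum_{\text{nonroot }v:\ i\in A_v}\Bigg[\frac12+\frac16\sum_{v'\text{ sibling of }v}L_1\bigg(\frac{p(A_v)}{p(A_{v'})}\bigg)\Bigg].
\]
\end{corollary}

\subsection{Pandora's Regret Controls Adaptive Search Cost}
An evaluator may not know the workups at all.
Pandora's Regret still gives a guarantee.

\begin{theorem}[Sharp regret transfer]\label{thm:transfer}
Let $F$ be class-specific. Suppose that for each $k$, running the workup of $k$ to its end when $y\ne k$ has expected cost at most $\bar c$.
Then for all $p,\pi\in\Delta^\circ$,
\[
\Reg_F(p,\pi)\le\bar c\,(K-1)\sqrt{3\,\Reg_{\rm Pandora}(p,\pi)}.
\]
For every $K\ge2$, neither the constant nor the exponent can be improved.
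\end{theorem}

By Jensen's inequality, the bound also holds after both regrets are averaged over instances.

\section{Richer Decision Models}\label{sec:limits}
A test forest lets the searcher choose which line of inquiry to advance, but prescribes the follow-up to each result.
It also charges total cost linearly.
We examine these two restrictions in turn.

\subsection{Alternative Tests: Pairs or Unbounded Order}
A \emph{menu} on a class set $A$ is a finite tree of states.
At each nonfinal state the searcher picks one of finitely many tests.
Each has positive cost, finitely many outcomes, and scope equal to the classes still alive, with outcome laws and confirmation as in Definition~\ref{def:forest}.
A state is final exactly when a class is confirmed or none is alive.

A \emph{protocol} $\sigma$ fixes the choice at every state, and so turns the menu into a branch.
For positive weights $x$ on $A$, let $\phi_\sigma(x,\lambda)$ be its stopping value and let $m_\sigma(x)=\sum_{k\in A}x_k\E_k[\text{cost of }\sigma]$.
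A protocol is \emph{dominant at $x$} if it simultaneously minimizes $m_\sigma(x)$ and $\phi_\sigma(x,\lambda)$ for all $\lambda$.
Given weights on all classes, let $H$ be the minimum over policies of the weighted sum of expected search costs.

\begin{theorem}[Dichotomy for menus]\label{thm:menu}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Take menus on sets partitioning $[K]$, each with a protocol dominant at the restriction of $p$.
The index policy on these protocols is optimal under $p$, and its costs are given by \eqref{eq:main}.
In particular, $H(p)$ is a sum of terms that each involve at most two menus.
\item[\textup{(b)}] Suppose a menu has no dominant protocol at $x$.
Add $n$ classes with definitive unit-cost tests and weights $z_1,\dots,z_n>0$.
For every $d$ there is an $n$ such that $z\mapsto H(x,z)$ is not a sum of functions of at most $d$ coordinates each.
\end{enumerate}
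\end{theorem}

A score that is pairwise additive in the odds gives such a sum with $d=2$, so (b) rules it out.
For a single-class menu, dominance does not depend on $x$, and under (a) all of Theorem~\ref{thm:main} applies.

For example, give a class a definitive test of cost $1$ and an optional screen of cost $1/4$ that never misses and has false-positive rate $1/2$.
At $x=1$, skipping the screen gives $m=1$ and $\phi=\min(1,\lambda)$.
Using it gives $m=5/4$ and $\phi=\min(1,3\lambda/4)$.
Neither protocol dominates.
A mandatory screen thus preserves the pairwise form, while the same screen made optional creates interactions of unbounded order.

\subsection{Nonlinear Disutility}

\begin{proposition}[Pairwise form forces linear cost]\label{prop:utility}
Suppose that total cost $C$ incurs loss $h(C)$, where $h$ is continuous and nondecreasing on $(0,\infty)$.
Suppose that for every $K$ and every common cost $c$ of definitive tests, the optimal weighted loss is a sum of functions of at most two weights each.
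Then $h$ is affine.
\end{proposition}

\section{Conclusion, Limitations, and Future Work}
The pairwise structure of search cost does not depend on tests being definitive.
It comes from the fact that a test cannot distinguish among classes outside its scope.
This yields an exact score for noisy hierarchies and, for class-specific workups, an exact criterion for strict propriety and a sharp guarantee for Pandora's Regret.

{\bf Limitations.}
Scopes must be nested along each run, and the search must end in a certain confirmation.
For tests with larger scopes we prove the decomposition and propriety in general, but only a sufficient condition for strict propriety.
We report no experiments.

{\bf Future Directions.}
It would be useful to know how closely a pairwise score can approximate the cost of a menu with no dominant protocol.
Searches that may stop with an unconfirmed diagnosis also remain to be treated.

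\appendix

\section{Adaptive Search-Based Scoring Rules}
We analyze one branch, then two competing branches, then the whole forest.
The environment is fixed until Section~\ref{app:proper}.

\subsection{One branch}
Let $B_e(x,\lambda)$ be the infimum in \eqref{eq:index} taken over nonempty plans, so that $\phi_e=\min(|x|,B_e)$.

\begin{lemma}[Stopping value]\label{lem:stop}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] $\phi_e$ is homogeneous of degree one in $(x,\lambda)$. In $\lambda$ it is concave, nondecreasing, and continuous, with $\phi_e(x,0)=0$. If $x\ne0$, then $0<\gamma_e(x)<\infty$.
\item[\textup{(b)}] $\phi_e=B_e$ for $\lambda\le\gamma_e(x)$, and $\phi_e=|x|$ for $\lambda\ge\gamma_e(x)$.
\item[\textup{(c)}] With $x^o_k=x_kP_k(o\mid e)$,
\[
B_e(x,\lambda)=\lambda c_e+\sum_o\ \sum_{g\text{ unlocked by }o}\phi_g\big(x^o,\lambda Q(o\mid e)\big).
\]
\end{enumerate}
\end{lemma}

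\begin{proof}
(a) Homogeneity is immediate.
Both $\phi_e$ and $B_e$ are infima of nonnegative, nondecreasing affine functions of $\lambda$.
They are thus concave, nondecreasing, and upper semicontinuous, hence continuous on $[0,\infty)$.
Paths are almost surely finite, so $D(U,x)\uparrow|x|$ as plans increase to $T_e$.
This gives $\phi_e(x,0)=0$, and $\gamma_e(x)>0$ for $x\ne0$.
Also $\gamma_e(x)\le|x|/c_e$.

(b) By definition, $B_e<|x|$ exactly when $\lambda<\gamma_e(x)$.
Continuity gives $B_e=|x|$ at $\lambda=\gamma_e(x)$ if $x\ne0$. The case $x=0$ is trivial.

(c) A nonempty plan consists of $e$ and a plan for each child, all but finitely many of them empty.
Its objective is $\lambda c_e$ plus the children's objectives at the displayed arguments.
The objectives of the empty plans sum to at most $|x|$, so the infimum can be taken term by term.
\end{proof}

Any bounded, continuous, concave, nondecreasing $\phi$ with $\phi(0)=0$ has a \emph{curvature measure} $\mu$ on $(0,\infty)$.
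It is defined by $\mu((\lambda,\infty))=\phi'(\lambda)$, where the prime denotes the right derivative in $\lambda$.
By Tonelli's theorem,
\begin{equation}\label{eq:curv}
\phi(\lambda)=\int\min(\lambda,u)\,\mu(du),\qquad \phi(\infty)=\int u\,\mu(du).
\end{equation}

\begin{lemma}[Curvature and effective cost]\label{lem:curv}
Let $x>0$, and let $\underline I_e(g)$ be the minimum of $I_e(\cdot\,;x)$ from $e$ to $g$ inclusive.
The curvature measure $\mu_e$ of $\phi_e(x,\cdot)$ satisfies, for every Borel set $J\subseteq(0,\infty)$,
\[
\mu_e(J)=\sum_{g\in T_e}Q^e(g)c_g\,\ind(\underline I_e(g)\in J)
=\E\big[\tilde c_e\,\ind(|x|/\tilde c_e\in J)\big],\qquad \tilde c_e=\tilde c_e(x).
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and let $V=\{g:\underline I_e(g)>\lambda\}$.
Put $x^g=(x_kP^e_k(g))_{k\in A_g}$ and $\psi_g=\phi_g(x^g,\lambda Q^e(g))$.
By Lemma~\ref{lem:stop},
\[
\psi_g=\begin{cases}\lambda Q^e(g)c_g+\sum_{g'\text{ child of }g}\psi_{g'},& I_e(g;x)>\lambda,\\ |x^g|,&I_e(g;x)\le\lambda.\end{cases}
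\]
Expand $\psi_e$ to depth $n$.
The remainder is at most $\sum_{g\text{ at depth }n}|x^g|$, which tends to zero because paths are finite.
Hence $\phi_e(x,\lambda)=\lambda a(\lambda)+b(\lambda)$, where
\[
a(\lambda)=\sum_{g\in V}Q^e(g)c_g,\qquad b(\lambda)=|x|\,\Prob(|x|/\tilde c_e\le\lambda).
\]
Here $b(\lambda)$ is the total weight of the paths that leave $V$.

Plans increasing to $V$ show that $\phi_e(x,\lambda')\le\lambda'a(\lambda)+b(\lambda)$ for every $\lambda'$.
Thus $a(\lambda)$ is a supergradient at $\lambda$.
Since $a$ is right-continuous, it is the right derivative, which proves the first equality.
Now \eqref{eq:curv} gives $b(\lambda)=\int_{(0,\lambda]}u\,\mu_e(du)$.
So $u\,\mu_e(du)$ is $|x|$ times the law of $|x|/\tilde c_e$, which is the second equality.
\end{proof}

\subsection{Two competing branches}
Fix siblings $e\sim f$ and positive weights $x$ on $A_e\cup A_f$.
In the \emph{pair problem}, the truth lies in $A_e\cup A_f$ and only $T_e$ and $T_f$ are searched.
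Let $C_e$ and $C_f$ be the amounts spent in them.
The \emph{cross cost} of a policy is
\[
X=\sum_{i\in A_e}x_i\E_i[C_f]+\sum_{j\in A_f}x_j\E_j[C_e].
\]

A \emph{state} $s$ of $T_e$ records the tests performed in it and their outcomes.
Let $q(s)$ be the null probability of these outcomes.
For $k\in A_e$, let $x^s_k$ be $x_k$ times their probability under $y=k$.
Put $w(s)=|x^s|$ and
\[
\phi_s(\lambda)=\sum_{g\text{ available at }s}\phi_g\big(x^s,\lambda q(s)\big).
\]
No test is available after confirmation.
Before it, the available scopes are disjoint and contain every class with $x^s_k>0$.
Write $so$ for the state after an available test $g$ returns $o$. Then:
\begin{enumerate}
\item[(P1)] $\phi_s$ is continuous, concave, and nondecreasing, with $\phi_s(0)=0$ and $\phi_s\le w(s)$. It vanishes if $q(s)=0$ or no test is available.
\item[(P2)] $\phi_s(\lambda)\le\lambda q(s)c_g+\sum_o\phi_{so}(\lambda)$ for each available $g$.
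\item[(P3)] Equality holds in (P2) when $\lambda q(s)\le\gamma_g(x^s)$.
\item[(P4)] If $q(s)>0$ and $\lambda q(s)\ge\gamma_g(x^s)$ for all available $g$, then $\phi_s(\lambda)=w(s)$.
\end{enumerate}
Properties (P1) and (P4) follow directly from Lemma~\ref{lem:stop}.
For the other two, note that outcome $o$ multiplies both $q(s)$ and the weights on every other available scope by $Q(o\mid g)$.
By homogeneity, the terms for those scopes sum over $o$ to their old values.
Confirming outcomes lose nothing in this sum, since they have $Q(o\mid g)=0$.
By Lemma~\ref{lem:stop}(c), the right side of (P2) therefore exceeds the left by $(B_g-\phi_g)(x^s,\lambda q(s))$.
This is nonnegative, and Lemma~\ref{lem:stop}(b) gives (P3).
We use the same notation for states $t$ of $T_f$.

The next lemma handles searches of unbounded length.
Let $\kappa(s)$ be the infimum of $\sum_kx^s_k\E_k[\text{further cost}]$ over policies that continue from $s$, within the branch, until no test is available.

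\begin{lemma}[Remaining cost]\label{lem:energy}
If $q(s)>0$, then $\int_0^\infty\phi_s'(\lambda)^2\,d\lambda\le2q(s)\kappa(s)$.
\end{lemma}

\begin{proof}
Randomized policies are mixtures, so fix a deterministic one.
Let $W(b)=\sum_kx^s_k\Prob_k(\text{further cost}>b)$.
Iterate (P2) along the policy, stopping before any test that would take spending above $b$.
This takes a bounded number of steps, because costs are bounded below.
The cost terms sum to at most $\lambda q(s)b$, and by (P1) the stopped states contribute at most $W(b)$.
Therefore
\[
W(b)\ge\sup_\lambda\{\phi_s(\lambda)-\lambda q(s)b\}=\int_0^\infty\big(\phi_s'(\lambda)-q(s)b\big)_+\,d\lambda .
\]
Integrate over $b>0$.
The left side becomes the weighted further cost, and the right side becomes $\int(\phi_s')^2/(2q(s))$.
\end{proof}

\begin{proposition}[Pairwise optimality]\label{prop:pair}
Let $\Psi_{ef}(x)=\int_0^\infty\phi_e'(x,\lambda)\phi_f'(x,\lambda)\,d\lambda$.
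\begin{enumerate}
\item[\textup{(a)}] Every possibly randomized policy of finite expected total cost has $X\ge\Psi_{ef}(x)$.
\item[\textup{(b)}] The index policy for $x$ has $X\le\Psi_{ef}(x)$.
\end{enumerate}
Of the four properties above, part \textup{(a)} uses only \textup{(P1)} and \textup{(P2)}.
\end{proposition}

\begin{proof}
Let $\mu_t$ be the curvature measure of $\phi_t$, and put $\Psi(s,t)=\int\phi_s'\phi_t'\,d\lambda=\int\phi_s\,d\mu_t$.
Integrate (P2) against $\mu_t$ and use $\int\lambda\,d\mu_t=\phi_t(\infty)\le w(t)$ to get
\begin{equation}\label{eq:step}
\Psi(s,t)\le c_g\,q(s)w(t)+\sum_o\Psi(so,t).
\end{equation}
The term $c_gq(s)w(t)$ is exactly the contribution to $X$ of performing $g\in T_e$ at $(s,t)$.
The symmetric inequality holds for tests in $T_f$.
Note that $\Psi$ vanishes after confirmation, and at states that are impossible under every class.

(a) Condition on the policy's randomization, so that it is deterministic.
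Let $\mathcal S_n$ be the set of joint states it can occupy after $n$ tests with the search unfinished.
Iterating \eqref{eq:step} gives
\[
\Psi_{ef}(x)\le X+\sum_{(s,t)\in\mathcal S_n}\Psi(s,t).
\]
A term with $q(s)q(t)=0$ vanishes.
For the others, Cauchy--Schwarz and Lemma~\ref{lem:energy} give
\[
\Psi(s,t)\le2\sqrt{q(s)\kappa(s)q(t)\kappa(t)}\le q(t)\kappa(s)+q(s)\kappa(t).
\]
At $(s,t)$, class $k\in A_e$ has weight $q(t)x_k^s$.
Under every such class, future outcomes in $T_f$ are null and only randomize the policy's choices in $T_e$.
These classes thus incur weighted further cost at least $q(t)\kappa(s)$.
Likewise the classes in $A_f$ incur at least $q(s)\kappa(t)$.
So the sum over $\mathcal S_n$ is at most the weighted expected cost after step $n$, which tends to zero.

(b) Suppose the index policy picks $g\in T_e$ at $(s,t)$; the other case is symmetric.
Let $\gamma^*$ be the largest $\gamma_{g'}(x^t)$ over available $g'\in T_f$, or zero if there is none.
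The posterior is proportional to $q(t)x^s$ on $A_e$ and $q(s)x^t$ on $A_f$, so
\[
q(t)\gamma_g(x^s)\ge q(s)\gamma^*.
\]
If $q(t)>0$, then (P4) shows that $\phi_t(\infty)=w(t)$ and that $\mu_t$ is carried by $\lambda\le\gamma^*/q(t)$.
On that set (P3) applies, so \eqref{eq:step} is an equality.
If $q(t)=0$, then $q(s)\gamma^*=0$, hence $q(s)w(t)=0$, and both sides of \eqref{eq:step} vanish.
Iterate the equality $n$ times, drop the nonnegative remainder, and let $n\to\infty$.
\end{proof}

\subsection{Pairwise decomposition}
For $\pi\in\Delta^\circ$ and a policy on the whole forest, put
$X_{ef}=\sum_{i\in A_e}\pi_i\E_i[C_f]+\sum_{j\in A_f}\pi_j\E_j[C_e]$.

\begin{proposition}[Simultaneous optimality]\label{prop:forest}
Among policies of finite expected cost, the index policy for $\pi$ minimizes $X_{ef}$ for every sibling pair.
It is optimal under $\pi$, with cost
\begin{equation}\label{eq:H}
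H(\pi)=\sum_i\pi_im_i+\sum_{\{e,f\}:\,e\sim f}\Psi_{ef}(\pi^e,\pi^f)\le K\sum_i\pi_im_i .
\end{equation}
\end{proposition}

\begin{proof}
Let $y=i$.
A performed test off the path of $i$ has a first ancestor $f$, possibly itself, whose scope omits $i$.
Exactly one sibling $e$ of $f$ has $i\in A_e$.
So the expected cost of any policy is at most $\sum_i\pi_im_i+\sum_{\{e,f\}}X_{ef}$, with equality if the policy terminates almost surely.

Fix $e\sim f$.
Condition on $y\in A_e\cup A_f$ and on the ancestors of $e$ having the outcomes that lead to $e$ and $f$.
The class weights become $(\pi^e,\pi^f)$.
Apart from these ancestors, every test outside $T_e\cup T_f$ that can become available has scope disjoint from $A_e\cup A_f$.
Its outcome is null, and is independent of $y$ and of the outcomes in the two branches.
A policy of finite expected cost therefore induces a randomized policy of finite expected cost for the pair problem.
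Proposition~\ref{prop:pair}(a) gives $X_{ef}\ge\Psi_{ef}(\pi^e,\pi^f)$.

Each outside outcome almost surely multiplies all weights on $A_e\cup A_f$ by one positive factor.
It changes no index comparison within $T_e\cup T_f$.
The tests that the index policy performs there are thus an initial segment of the run of the index policy for the pair problem.
Proposition~\ref{prop:pair}(b) gives $X_{ef}\le\Psi_{ef}(\pi^e,\pi^f)$ for the index policy.

It remains to exhibit a policy of cost at most $K\sum_i\pi_im_i$.
Define the height of a test as its cost plus the costs of its ancestors, and always perform an available test of least height.
If the true path has total cost $Z$, then a test of height at most $Z$ is available until confirmation.
For each class $k$, the performed tests with $k$ in scope lie on a single path, so they cost at most $Z$ in total.
The whole search costs at most $KZ$.
In particular the index policy has finite expected cost, and so terminates almost surely.
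\end{proof}

\begin{proof}[Proof of formula \eqref{eq:main} in a fixed environment]
Fix $e\sim f$ and $y=i\in A_e$.
Condition on the outcomes leading to $e$, an event of probability $P_i(e)$.
As just shown, the index policy for $p$ acts on $T_e\cup T_f$ as the index policy for the pair problem with weights $(p^e,p^f)$.
Abbreviate $I_e=I_e(\cdot\,;p^e)$ and $I_f=I_f(\cdot\,;p^f)$.

Almost surely $q(t)>0$ throughout.
While $q(s)>0$, available tests $g\in T_e$ and $g'\in T_f$ have indices proportional to $q(s)q(t)I_e(g)$ and $q(s)q(t)I_f(g')$.
So $g'$ is preferred to $g$ exactly when $I_e(g)\prec I_f(g')$.
Once $q(s)=0$, all indices in $T_f$ vanish and $T_f$ is never tested again.
Almost surely, only an outcome on the path of $i$ can make $q(s)$ zero, and all later tests on that path have $I_e=\infty$.

Let $M=|p^e|/\tilde c_{e,i}<\infty$ be the minimum of $I_e$ on the path of $i$, attained at $g^*$.
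By the preceding paragraph, $g^*$ is performed while $q(s)>0$.
Take $g'\in T_f$ such that the drawn outcomes lead from $f$ to $g'$.
We claim that $g'$ is performed if and only if $M\prec\underline I_f(g')$.

If $g'$ is performed, then each test from $f$ to $g'$ was preferred to some available test on the path of $i$, whose $I_e$ is at least $M$.
Hence $M\prec\underline I_f(g')$.
Conversely, suppose that $M\prec\underline I_f(g')$ and that $g'$ is still unperformed when $g^*$ is chosen.
Then some test from $f$ to $g'$ is available and preferred to $g^*$, a contradiction.

The outcomes in $T_f$ are null and independent of $M$.
By Lemma~\ref{lem:curv}, the conditional expectation of $C_f$ is
\[
\E\sum_{g'\in T_f}Q^f(g')c_{g'}\ind\big(M\prec\underline I_f(g')\big)
=\E\big[\tilde c_f\,\ind\big(|p^e|/\tilde c_{e,i}\prec|p^f|/\tilde c_f\big)\big].
\]
Take reciprocals inside the indicator, multiply by $P_i(e)$, sum over $e$ and $f$, and add $m_i$.
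\end{proof}

\subsection{Properness and strict propriety}\label{app:proper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Optimality is Proposition~\ref{prop:forest}.
Averaging over $F$ gives \eqref{eq:main}, and \eqref{eq:H} gives $p_iS_F(p,i)\le K\sum_kp_k\E_F[m_k]<\infty$.
Under $\pi$, the index policy for $p$ costs at least as much as the index policy for $\pi$, which proves (i).
In a class-specific forest the only siblings are the initial tests, which proves (ii).

For (iii), rank the classes by $p_k/\tilde c_k$, breaking ties by priority.
By (ii), the pair $\{i,j\}$ contributes $\pi_i\tilde c_j$ to the expected score when $j$ ranks first, and $\pi_j\tilde c_i$ otherwise.
The ranking for $\pi$ always selects the smaller of the two. Hence
\begin{equation}\label{eq:regret}
\Reg_F(p,\pi)=\sum_{i<j}\E\big[\,|\pi_i\tilde c_j-\pi_j\tilde c_i|\,\ind(E_{ij})\big],
\end{equation}
where $E_{ij}$ is the event that the rankings for $p$ and $\pi$ disagree on $\{i,j\}$.
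This event occurs whenever $\tilde c_i/\tilde c_j$ lies strictly between $p_i/p_j$ and $\pi_i/\pi_j$, and the integrand is then positive.
It cannot occur outside the closed interval with those endpoints.

Suppose that all tie graphs are connected and $\Reg_F(p,\pi)=0$.
Each of these open intervals then has probability zero, and so misses $\Sigma_{ij}$.
Define $z\in\Delta^\circ$ by $z_k\propto\sqrt{p_k\pi_k}$.
If $p_i/p_j\ne\pi_i/\pi_j$, then $z_i/z_j$ lies strictly between them, and $\{i,j\}$ is not an edge of $G_F(z)$.
So $p_k/\pi_k$ is constant along the edges of a connected graph, and $p=\pi$.

Conversely, suppose that $G_F(\pi)$ is disconnected.
Obtain $p\ne\pi$ by multiplying the coordinates in one component by $1+\varepsilon$ and normalizing.
Odds change only for pairs that leave the component.
For these pairs $\pi_i/\pi_j$ lies outside the closed set $\Sigma_{ij}$.
For small $\varepsilon$, every $E_{ij}$ therefore has probability zero, and $\Reg_F(p,\pi)=0$.
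\end{proof}

\subsection{Specializations}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Suppose class $i$ belongs to no full-support pair.
Choose $r_j\notin\Sigma_{ij}$ for each $j\ne i$, and take $p$ with $p_i/p_j=r_j$.
Then $i$ is isolated in $G_F(p)$.
Under strict propriety the full-support pairs must therefore cover $[K]$, so there are at least $\lceil K/2\rceil$ of them.

Now let $\mathcal E$ be a cover by $\lceil K/2\rceil$ pairs.
Give the remaining pairs $i<j$ distinct numbers $a_{ij}\in\{2,4,8,\dots\}$, and set $a_{ji}=-a_{ij}$.
Let $(\ln c_k)_k$ be standard Gaussian conditioned on the open set
\[
\Omega=\big\{\xi\in\mathbb R^K:\ |\xi_i-\xi_j-a_{ij}|>\tfrac12\ \text{ for all }\{i,j\}\notin\mathcal E\big\}.
\]
The costs have finite means.
Any value of $\xi_i-\xi_j$ allowed by that pair's own constraint extends to a point of $\Omega$, by placing the other coordinates far from these two and from each other.
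So $\ln\Sigma_{ij}$ is $\mathbb R$ for pairs in $\mathcal E$, and is $\{t:|t-a_{ij}|\ge\frac12\}$ for the rest.

Suppose that no edge of some $G_F(p)$ crosses some nontrivial cut.
Each side then contains a pair of $\mathcal E$, say $\{i,i'\}$ and $\{j,j'\}$.
Each of the four crossing log odds is at distance less than $\frac12$ from its number $a$, and their alternating sum is zero.
Thus $|a_{ij}-a_{i'j}+a_{i'j'}-a_{ij'}|<2$.
But a signed sum of distinct elements of $\{2,4,8,\dots\}$ is a nonzero even integer.
All tie graphs are therefore connected.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repeat}]
(a) At weight $1$, the index is $\sup_{n\ge1}(1-(1-\theta_k)^n)/(nc_k)=\theta_k/c_k$.
A miss has null probability $1$, so after $n$ misses $I=\theta_k(1-\theta_k)^n/c_k$.
This is smallest at the last test of the path.

(b) If some $\theta_k=1$, every $\Sigma_{kj}$ is discrete, and $k$ can be isolated as in the previous proof.
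Otherwise put $b_k=-\ln(1-\theta_k)$.
Then $\ln\Sigma_{ij}$ is a translate of the closure of $\{nb_i-n'b_j:n,n'\in\mathbb Z_{\ge0}\}$.
This closure is discrete if $b_i/b_j$ is rational.
It is $\mathbb R$ otherwise, because every tail of the sequence $nb_i$ is dense modulo $b_j$.
If all ratios are rational, Corollary~\ref{cor:half} excludes strict propriety.
If one is irrational, the irrational pairs form a complete multipartite graph with at least two parts.
That graph is connected and is contained in every tie graph.

(c) Let $b=-\ln(1-\theta)$, and write $Z_i=\lfloor\xi/b\rfloor$ with $\xi$ standard exponential.
By (a),
\[
L^{i\to j}_F(r)=\theta\,\E\,\#\{n\ge0: nb\prec bZ_i-\ln r\}.
\]
The count is within $2$ of $(\xi-\ln r)_+/b$, and $\theta/b\to1$.
The limit is $\E(\xi-\ln r)_+$, which is the stated function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:taxonomy}]
Let $p\ne\pi$, and take a lowest node on whose classes $p_k/\pi_k$ is not constant.
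The ratio is constant on each child, and differs between two children $v,v'$.
Let $e\sim f$ be the first tests of sibling copies of their workups.
All classes in $A_v\cup A_{v'}$ reach these tests with the same probability $a>0$.
Also $p^e\propto\pi^e$ and $p^f\propto\pi^f$, so both forecasts give the same effective costs.

By the calculation giving \eqref{eq:regret}, the index policy for $p$ has excess expected cross cost
\[
a\,\E\big[\,|\pi(A_v)\tilde c_f-\pi(A_{v'})\tilde c_e|\,\ind(E)\big]
\]
on this pair.
Here $E$ contains the event that $\tilde c_e/\tilde c_f$ lies strictly between the distinct numbers $p(A_v)/p(A_{v'})$ and $\pi(A_v)/\pi(A_{v'})$.
By Proposition~\ref{prop:forest}, no other pair has negative excess.
It thus suffices to show that $\tilde c_e/\tilde c_f$ has full support.

Fix a path of positive probability in each branch.
There are finitely many plans, so on this path $\tilde c_e$ is a positive continuous function, homogeneous of degree one, of the multipliers at or below $v$.
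The same holds for $\tilde c_f$ and $v'$.
By shrinking one of these two disjoint sets of multipliers, the ratio attains any positive value at a point of the open unit cube.
Continuity gives full support.

For definitive tests, all proper descendants of the test $e$ at node $v$ have $Q^e=0$.
Hence $\gamma_e(x)=|x|/u_v$ and $\tilde c_{e,i}=u_v$.
Substituting in \eqref{eq:main} gives the formula.
\end{proof}

\subsection{Regret transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Lemma~\ref{lem:curv} with $J=(0,\infty)$ gives $\E\tilde c_k\le\bar c$.
Fix a pair whose odds differ, labeled so that $r=p_i/p_j<\pi_i/\pi_j$, and put
\[
\rho_{ij}=\frac{\pi_i-\pi_jr}{\max(1,r)}.
\]
Set $\rho_{ij}=0$ when the odds agree.
On $E_{ij}$ we have $r\le\tilde c_i/\tilde c_j\le\pi_i/\pi_j$, so
\[
0\le\pi_i\tilde c_j-\pi_j\tilde c_i\le(\pi_i-\pi_jr)\min(\tilde c_j,\tilde c_i/r).
\]
The pair therefore contributes at most $\bar c\rho_{ij}$ to \eqref{eq:regret}.

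Let $d_{ij}$ be its contribution for definitive tests with independent uniform costs.
Then $d_{ij}$ is at least the integral of $\pi_ic_j-\pi_jc_i$ over the triangle in the $(c_i,c_j)$ square with vertices
\[
(0,0),\qquad \frac{(\pi_i,\pi_j)}{\max(\pi_i,\pi_j)},\qquad \frac{(r,1)}{\max(1,r)}.
\]
The area is $\rho_{ij}/(2\max(\pi_i,\pi_j))$, and the integrand is linear with vertex values $0,0,\rho_{ij}$.
So $\rho_{ij}^2\le6\max(\pi_i,\pi_j)\,d_{ij}$.
Summing over unordered pairs, we have $\sum\max(\pi_i,\pi_j)\le K-1$ and $\sum d_{ij}=\frac{K-1}2\Reg_{\rm Pandora}$.
Cauchy--Schwarz gives $\sum\rho_{ij}\le(K-1)\sqrt{3\Reg_{\rm Pandora}}$.

For sharpness, let $0<\delta<\varepsilon<1$.
Take definitive tests with costs $\bar c\,(1,\delta,\dots,\delta)$ and the forecast $p\propto(1,\varepsilon,\dots,\varepsilon)$, which tests class $1$ last.
As $\pi\to(1,0,\dots,0)$, we have $\Reg_F\to\bar c(K-1)\delta$ and $\Reg_{\rm Pandora}\to\varepsilon^2/3$.
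Letting $\delta\uparrow\varepsilon$ shows that the constant is optimal.
Letting $\varepsilon\downarrow0$ afterwards excludes any larger exponent.
\end{proof}

\section{Limits of Pairwise Structure}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
(a) On the states of each menu, set $\phi_s=0$ at final states, and otherwise
\[
\phi_s(\lambda)=\min\Big\{w(s),\ \min_g\Big[\lambda q(s)c_g+\sum_o\phi_{so}(\lambda)\Big]\Big\}.
\]
Backward induction gives (P1) and (P2).
With Lemma~\ref{lem:stop}(c), it also shows that the value at the initial state is $\min_\sigma\phi_\sigma$, the stopping value of the dominant protocol.

For any policy and any two menus, the other menus act as outside randomness.
Proposition~\ref{prop:pair}(a) thus bounds their cross cost below by the quantity $\Psi$ for the dominant protocols.
When the truth lies in a given menu, the policy follows a randomized protocol there, at weighted cost at least $\min_\sigma m_\sigma$.
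The sum of these bounds is \eqref{eq:H} for the forest of dominant protocols, and the index policy attains it.

(b) While the search continues, every added test has returned a negative result.
A deterministic policy therefore associates at most one test with each state of the menu, so it follows a protocol.
An added class has stopping value $\min(z_j,\lambda)$.
Applying \eqref{eq:H} to each protocol gives
\[
H(x,z)=\sum_jz_j+\sum_{j<k}\min(z_j,z_k)+\Phi(z),\qquad
\Phi(z)=\min_\sigma\Big\{m_\sigma(x)+\sum_j\phi_\sigma(x,z_j)\Big\}.
\]
Suppose that for some $d$ and every $n$, the function $H(x,\cdot)$ is a sum of functions of at most $d$ coordinates.
We may assume $d\ge2$, and then the same holds for $\Phi$.
Mixed differences of $\Phi$ in any $d+1$ distinct coordinates vanish on $(0,\infty)^n$, and by continuity on $[0,\infty)^n$.

The finitely many functions $\phi_\sigma(x,\cdot)$ are piecewise linear.
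Let $\lambda_1,\dots,\lambda_R$ list all their breakpoints, and for $k\in\mathbb Z_{\ge0}^R$ put
\[
\Gamma(k)=\min_\sigma\ell_\sigma(k),\qquad \ell_\sigma(k)=m_\sigma(x)+\sum_{a=1}^Rk_a\,\phi_\sigma(x,\lambda_a).
\]
This is the value of $\Phi$ at a vector with $k_a$ coordinates equal to $\lambda_a$ and any number of zeros.
Raising $d+1$ of the zeros to breakpoints shows that all forward differences of $\Gamma$ of order $d+1$ vanish.
So $\Gamma$ is a polynomial.
It grows at most linearly on $\mathbb Z_{\ge0}^R$, so it is affine.

Let $\sigma^*$ attain the minimum at $k=(1,\dots,1)$.
The affine function $\ell_{\sigma^*}-\Gamma$ is nonnegative on $\mathbb Z_{\ge0}^R$, so all its coefficients are nonnegative.
They sum to zero, so $\ell_{\sigma^*}=\Gamma$.
Taking $k=0$, and then $k_a\to\infty$, shows that $\sigma^*$ minimizes $m_\sigma(x)$ and each $\phi_\sigma(x,\lambda_a)$.
Every $\phi_\sigma$ vanishes at zero, is affine between consecutive points of $\{0,\lambda_1,\dots,\lambda_R\}$, and is constant beyond the largest.
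Thus $\sigma^*$ is dominant at $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:utility}]
The optimal weighted loss is $\sum_kh(kc)\,z_{(k)}$, with the weights sorted in decreasing order.
Its mixed differences in three distinct coordinates vanish, by continuity also at weights in $\{0,1\}$.
So $n\mapsto\sum_{k\le n}h(kc)$ has vanishing third differences, and $h(kc)$ is affine in $k\ge1$.
Taking $c=1/m$ for each positive integer $m$ shows that, on the positive rationals, $h$ agrees with the line through $(1,h(1))$ and $(2,h(2))$.
Continuity completes the proof.
\end{proof}

\end{document}
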